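\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\RT}{\mathcal{R}_{\mathcal{T}}}
\newcommand{\dM}{d_{\mathcal{M}}}
\newcommand{\dF}{d_{\mathcal{M},\alpha}}
\newcommand{\dhat}{\widehat{d}_{\mathcal{M},\alpha}}
\newcommand{\hhat}{\widehat{h}_{\mathrm{w}k\mathrm{NN}}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\Large An Elementary Proof of the Risk Bound for Semi-supervised Classification of Noisy Functional Data}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Noisy curves on a manifold can be classified by a weighted $k$-nearest-neighbor rule whose distance, the Fermat distance, is learned from labeled and unlabeled data. Tan, Jian and Zang (2026) bounded the excess risk of this rule within clusters by three exponentially small terms. Their argument passes through uniform consistency of the estimated distance, a limit theorem from first-passage percolation. We give a short, self-contained proof that needs no such theorem. It suffices to show that the selected neighbors are close to the target, and this follows from a first-moment bound over paths and a union bound over empty balls along one geodesic. The original bound is obtained under the original assumptions, with a better exponent in the pooled sample size and for a wider range of tuning parameters.
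\end{abstract}

\noindent\textbf{Keywords}: cluster assumption, Fermat distance, measurement error, nearest neighbors.

\section{Introduction}

In functional data analysis, each individual is a curve, usually recorded with error on a grid. Classification of such data is well understood when all training curves are labeled \citep{DH,DMY}. When labels are scarce, one hopes to gain from unlabeled curves through the cluster assumption, under which labels tend to agree within regions of high density \citep{Rigollet}.

\citet{TJZ}, hereafter TJZ, pursue this idea for curves on an unknown manifold. They smooth each curve, estimate the density-sensitive Fermat distance by shortest paths through the pooled sample, and apply a weighted $k$-nearest-neighbor ($k$-NN) vote. Their main result, Theorem~3 of that article, bounds the excess risk of the complete procedure within clusters. It is obtained by combining a risk bound for the true Fermat distance (their Theorem~1) with uniform consistency of the estimated distance (their Theorem~2).\footnote{We follow the account in their main text; we have not seen their supplement.} The latter extends Proposition~5 of \citet{FBMG} to noisy curves. That proposition is derived from \citet{HDH}, who use the Poisson percolation limit of \citet{HN97}, Talagrand's inequality, couplings with locally uniform samples, and a passage from local to global estimates. The noise-free risk bound of \citet{TZ} also relies on this chain, and we know of no earlier proof that avoids it.

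Does the risk bound require the estimated distance to converge? We show that it does not. Our contributions are as follows.
\begin{itemize}
\item We reduce the risk bound to a localization property: curves very near the target have small estimated distance, and curves far from it do not. Arbitrary constant factors may be lost here.
\item We prove each half of this property by one counting argument, directly for the smoothed curves. The only probability estimates imported are Markov's and Hoeffding's inequalities and the usual bound for sub-Gaussian sums.
\item We deduce Theorem~3 of TJZ in full. The exponent $(1-\lambda)/(d+2\alpha)$ of the pooled sample size improves to $1/(\alpha d)$, the number of neighbors may be proportional to the labeled sample size, and the weight parameter may be chosen from the data.
\end{itemize}

The individual techniques have a history. Counting self-avoiding paths is a classical source of lower bounds in first-passage percolation \citep{Kesten}; see \citet{AK} for average edge lengths of paths through Poisson points and \citet{GJS} for a count of paths of cells. Linear bounds on the number of edges of optimal paths appear in \citet[Lemma~4]{HDH} and \citet[Proposition~3.5]{GJW}. Upper tail bounds from explicit paths near a segment are used by \citet{HN01}. Our treatment of the vote is standard \citep{CD}, and \citet{RB} analyze classification with approximate neighbors on manifolds. What we add is the observation that such coarse estimates suffice, with short versions of them that tolerate smoothing error.

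Sections~\ref{sc_model} and~\ref{sc_est} recall the model and the estimator. Section~\ref{sc_theo} states the results, and Section~\ref{sc_dis} comments on their scope. Complete proofs are in the Supplementary Material, which follows the references.

\section{Model and Methodology}\label{sc_model}

\subsection{Model and Data}

Let $\M$ be a compact, connected $d$-dimensional manifold without boundary, smoothly embedded in $\mathcal{L}^2([0,1])$. Write $\|\cdot\|$ for the $\mathcal{L}^2$ norm and $\dM$ for the induced geodesic distance. A random curve $X\in\M$ has density $f_X$ with respect to volume. Its label is $Y\in\{0,1\}$, and $\eta(x)=P(Y=1\mid X=x)$.

Let $(X_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,Y)$. Index $0$ is the target, and only $Y_1,\ldots,Y_{n_\ell}$ are observed, where $n_\ell\le n$. The curves are recorded as
\[
\widetilde X_{ij}=X_i(T_j)+\epsilon_{ij},\qquad j=1,\ldots,J.
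\]
The errors have mean zero and are independent of one another and of all curves and labels. Let $\mathcal{F}$ be the $\sigma$-field generated by all curves and errors. Given $\mathcal{F}$, the labels are independent Bernoulli variables with means $\eta(X_i)$.

\subsection{Fermat Distance}

For $\alpha>1$, the Fermat distance is
\[
\dF(x,y)=\mu_{\alpha,d}\inf_\gamma\int_0^1 f_X\{\gamma(s)\}^{(1-\alpha)/d}\,\|\gamma'(s)\|\,ds,
\]
where $\gamma$ ranges over $C^1$ paths in $\M$ from $x$ to $y$. The value of the constant $\mu_{\alpha,d}\in(0,\infty)$ plays no role below.

\subsection{Weighted $k$-NN Classifier}

Let $D_1,\ldots,D_{n_\ell}\ge0$ be $\mathcal{F}$-measurable scores, where $D_i$ measures how far individual $i$ is from the target. Let $I$ index the $k$ smallest scores, with ties broken by index. For $\sigma>0$, the weighted $k$-NN prediction is
\begin{equation}\label{eq_knn}
h_D=\operatorname*{argmax}_{y\in\{0,1\}}\sum_{i\in I}e^{-D_i/\sigma}\,\ind\{Y_i=y\}.
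\end{equation}
Normalizing the weights, as TJZ do, gives the same prediction. A tied vote may be resolved either way.

\section{Estimation}\label{sc_est}

\subsection{Functional Trajectory Reconstruction}

Each curve is smoothed by the ridged local linear estimator of \citet{LY}, with kernel $K$ and bandwidth $b$. For $t\in[0,1]$, put $u_j=(T_j-t)/b$, $S_p=(Jb)^{-1}\sum_jK(u_j)u_j^p$ and $V=S_0S_2-S_1^2$. Then
\begin{equation}\label{eq_smooth}
\widehat X_i(t)=\sum_{j=1}^JW_j(t)\widetilde X_{ij},\qquad
W_j(t)=\frac{K(u_j)(S_2-u_jS_1)}{Jb\,\big[V+J^{-2}\operatorname{sign}(V)\ind\{|V|<J^{-2}\}\big]}.
\end{equation}
If the target curve is available exactly, we set $\widehat X_0=X_0$. The proofs cover both cases.

\subsection{Fermat Distance Estimation and Classification}

As in the theory of TJZ, shortest paths are taken in the complete graph:
\begin{equation}\label{eq_dhat}
\dhat(X_0,X_i)=\min_\gamma\; n^{(\alpha-1)/d}\sum_{l=1}^m\|\widehat X_{i_l}-\widehat X_{i_{l-1}}\|^\alpha.
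\end{equation}
Here $\gamma=(i_0,\ldots,i_m)$ runs over paths in $\{0,\ldots,n\}$ from $i_0=0$ to $i_m=i$. We call the minimized expression the \emph{cost} of $\gamma$. Erasing loops cannot raise the cost, so paths are always taken to have distinct indices. The classifier $\hhat$ is \eqref{eq_knn} with $D_i=\dhat(X_0,X_i)$.

\section{Theoretical Results}\label{sc_theo}

Let $U$ be the union of the clusters. TJZ take these to be disjoint closed high-density sets that contain Fermat geodesics between their points; we need only that $U\subset\M$ is fixed and measurable. The risk within clusters is $\RT(h)=P\{Y\ne h(X),X\in U\}$, and $h^*(x)=\ind\{\eta(x)>1/2\}$ is the Bayes rule. The expectation $E_n$ averages over the training data and any measurement errors of the target. Constants $c,C>0$ may change from line to line, but never depend on $n,n_\ell,k,J,b,\sigma$ or the target. Assumptions A and B below are those of TJZ.

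\paragraph{Assumption A}
\begin{itemize}
\item[(A1)] For some $\epsilon_0>0$, $\inf_{x\in U}|\eta(x)-1/2|>\epsilon_0$.
\item[(A2)] For some $L>0$, $|\eta(x)-\eta(y)|\le L\,\dF(x,y)$ on $\M\times\M$.
\item[(A3)] $f_X$ is of class $C^1$ and is bounded away from zero.
\end{itemize}

Our first result isolates what the vote requires of the scores. For positive $\rho,\beta,r$, let $\mathcal{A}(\rho,\beta,r)$ be the event that, for every $i\le n_\ell$,
\begin{equation}\label{eq_local}
\dM(X_i,X_0)<\rho\quad\Longrightarrow\quad D_i\le\beta\quad\Longrightarrow\quad\|X_i-X_0\|\le r.
\end{equation}

\begin{theo}\label{theo_vote}
Assume (A1) to (A3) and fix $\sigma_0>0$. There is an $r>0$ with the following property. For every $\rho\in(0,1]$ there is a $c>0$ such that, for all $\mathcal{F}$-measurable scores $D_i\ge0$, all $\beta\in(0,r]$, $1\le k\le cn_\ell$ and $\sigma\ge\sigma_0$,
\[
E_n\{\RT(h_D)\}-\RT(h^*)\le2e^{-ck}+P\{\mathcal{A}(\rho,\beta,r)^c\}.
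\]
The parameter $\sigma$ may depend on the training data.
\end{theo}

Section~\ref{sc_A} contains the proof. The true Fermat distance lies between two constant multiples of $\dM$, so it satisfies \eqref{eq_local} surely for suitable $\rho$ and $\beta$. Theorem~1 of TJZ is therefore a special case. To verify \eqref{eq_local} for the estimated distance, we use their conditions on the observations.

\paragraph{Assumption B}
\begin{itemize}
\item[(B1)] $T_j=j/J$ for $j=1,\ldots,J$.
\item[(B2)] Almost surely, $X$ is of class $C^2$ and $\sup_t|X''(t)|\le C$.
\item[(B3)] $P(|\epsilon_{ij}|\ge t)\le2\exp(-t^2/C^2)$ for all $t>0$.
\item[(B4)] $K$ is a symmetric $C^1$ density supported on $[-1,1]$.
\end{itemize}
The integrability conditions that TJZ list in (B4) hold automatically for such a kernel. Their rate conditions on $J=J(n)$ and $b=b(n)$ are
\begin{equation}\label{eq_rate}
b^2n^{1/d}\to0,\qquad Jbn^{-2/d}/\log(nJ)\to\infty.
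\end{equation}

\begin{theo}\label{theo_local}
Assume (A3), (B1) to (B4) and \eqref{eq_rate}. Fix $\alpha>1$ and let $D_i=\dhat(X_0,X_i)$. For every $r>0$ there are $\rho\in(0,1]$, $\beta\in(0,r]$ and $c>0$ such that, for all large $n$ and all $n_\ell\le n$,
\[
P\{\mathcal{A}(\rho,\beta,r)^c\}\le\exp(-cn^{1/(\alpha d)})+\exp(-cJbn^{-2/d}).
\]
\end{theo}

This result, proved in Section~\ref{sc_B}, takes the place of the consistency theorem. The relevant scale is the typical spacing $n^{-1/d}$ of the sample. Conditions \eqref{eq_rate} make every smoothing error a small fraction of this spacing. A path that travels a fixed distance cannot have an average edge length much below the spacing, so it remains costly after smoothing. Conversely, a path that follows a geodesic meets few large gaps, so its cost is at most proportional to the distance.

The two theorems together give the main result.

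\begin{theo}\label{theo_main}
Assume (A1) to (A3), (B1) to (B4) and \eqref{eq_rate}, and fix $\alpha>1$ and $\sigma_0>0$. There are $c>0$ and $N$ such that, for $n>N$, $1\le k\le cn_\ell$ and $\sigma\ge\sigma_0$,
\begin{equation}\label{eq_main}
E_n\{\RT(\hhat)\}-\RT(h^*)\le2e^{-ck}+\exp(-cn^{1/(\alpha d)})+\exp(-cJbn^{-2/d}).
\end{equation}
In particular, if $k\asymp n_\ell/\log n_\ell$, there are $C>0$ and $N_{\ell0}$ such that, for $n>N$, $n_\ell>N_{\ell0}$ and every $\lambda\in((\alpha-1)/\alpha,1)$,
\begin{equation}\label{eq_TJZ}
\begin{split}
&E_n\{\RT(\hhat)\}-\RT(h^*)\\
&\qquad\le\exp\Big(-C\frac{n_\ell}{\log n_\ell}\Big)+\exp\big(-Cn^{\frac{1-\lambda}{d+2\alpha}}\big)+\exp(-CJbn^{-2/d}).
\end{split}
\end{equation}
\end{theo}

The deduction is in Section~\ref{sc_C}. Inequality \eqref{eq_TJZ} is Theorem~3 of TJZ, where $\sigma$ is restricted to a fixed interval $[\sigma_0,\sigma_1]$. Taking $k=\lfloor cn_\ell\rfloor$ in \eqref{eq_main} removes the logarithm. The bounds also hold when the target is an unlabeled member of the pooled sample. In that case, apply the theorem with the other $n-1$ curves; the change of normalization in \eqref{eq_dhat} only rescales $\sigma$ by a bounded factor.

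\section{Discussion}\label{sc_dis}

The risk bound of TJZ follows from localization alone. The proof uses only that $f_X$ is bounded above and below and that $\eta$ is uniformly continuous. It also works directly in $\mathcal{L}^2([0,1])$ and for every $d\ge1$, so no limit theorem has to be transferred from a Euclidean ambient space.

We neither use nor reprove Theorem~2 of TJZ. Identifying the limit of $\dhat$ is a finer question, and it matters when the numerical values of the distances are of interest. As in TJZ, the analysis concerns the complete graph. The lower bound in Lemma~\ref{lem_far} holds for every subgraph, so an extension to sparse graphs would require only an analogue of Lemma~\ref{lem_near}.

\begin{thebibliography}{99}\small

\bibitem[Aldous and Krikun(2006)]{AK}
Aldous, D. and Krikun, M. (2006). Percolating paths through random points. \emph{ALEA} 1, 89--109.

\bibitem[Chaudhuri and Dasgupta(2014)]{CD}
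Chaudhuri, K. and Dasgupta, S. (2014). Rates of convergence for nearest neighbor classification. \emph{Advances in Neural Information Processing Systems} 27.

\bibitem[Dai et~al.(2017)]{DMY}
Dai, X., M\"uller, H.-G. and Yao, F. (2017). Optimal Bayes classifiers for functional data and density ratios. \emph{Biometrika} 104, 545--560.

\bibitem[Delaigle and Hall(2012)]{DH}
Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} 74, 267--286.

\bibitem[Fern\'andez et~al.(2023)]{FBMG}
Fern\'andez, X., Borghini, E., Mindlin, G. and Groisman, P. (2023). Intrinsic persistent homology via density-based metric learning. \emph{J. Mach. Learn. Res.} 24. arXiv:2012.07621.

\bibitem[Gallo et~al.(2026)]{GJW}
Gallo, S., Jonckheere, M. and Wences, A.~H. (2026). Fermat costs and path-dependent first-passage percolation. arXiv:2611.28268.

\bibitem[Groisman et~al.(2022)]{GJS}
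Groisman, P., Jonckheere, M. and Sapienza, F. (2022). Nonhomogeneous Euclidean first-passage percolation and distance learning. \emph{Bernoulli} 28, 255--276.

\bibitem[Hoeffding(1963)]{Hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Howard and Newman(1997)]{HN97}
Howard, C.~D. and Newman, C.~M. (1997). Euclidean models of first-passage percolation. \emph{Probab. Theory Related Fields} 108, 153--170.

\bibitem[Howard and Newman(2001)]{HN01}
Howard, C.~D. and Newman, C.~M. (2001). Geodesics and spanning trees for Euclidean first-passage percolation. \emph{Ann. Probab.} 29, 577--623.

\bibitem[Hwang et~al.(2016)]{HDH}
Hwang, S.~J., Damelin, S.~B. and Hero, A.~O. (2016). Shortest path through random points. \emph{Ann. Appl. Probab.} 26, 2791--2823. Numbering as in arXiv:1202.0045.

\bibitem[Kesten(1986)]{Kesten}
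Kesten, H. (1986). Aspects of first passage percolation. \emph{Lecture Notes in Math.} 1180, 125--264. Springer.

\bibitem[Lin and Yao(2021)]{LY}
Lin, Z. and Yao, F. (2021). Functional regression on the manifold with contamination. \emph{Biometrika} 108, 167--181.

\bibitem[Reeve and Brown(2018)]{RB}
Reeve, H.~W.~J. and Brown, G. (2018). Minimax rates for cost-sensitive learning on manifolds with approximate nearest neighbours. arXiv:1803.00310.

\bibitem[Rigollet(2007)]{Rigollet}
Rigollet, P. (2007). Generalization error bounds in semi-supervised classification under the cluster assumption. \emph{J. Mach. Learn. Res.} 8, 1369--1392.

\bibitem[Tan, Jian and Zang(2026)]{TJZ}
Tan, R., Jian, M. and Zang, Y. (2026). Semi-supervised classification for noisy functional data with application to astronomical spectra. arXiv:2603.29215.

\bibitem[Tan and Zang(2026)]{TZ}
Tan, R. and Zang, Y. (2026). High-dimensional semi-supervised classification via the Fermat distance. arXiv:2604.23573.

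\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2018)]{Vershynin}
Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

Write $\tau=n^{-1/d}$, and let $P_x$ and $E_x$ denote probability and expectation given $X_0=x$. Under (A3) there are $c_0,C_0>0$ such that, for all $x,y\in\M$,
\begin{gather}
\|x-y\|\le\dM(x,y)\le C_0\|x-y\|,\tag{G1}\label{G1}\\
P\{\dM(X,x)<t\}\ge c_0t^d\quad(0<t\le1),\qquad P(\|X-x\|\le t)\le C_0t^d\quad(t>0).\tag{G2}\label{G2}
\end{gather}
These standard facts are unaffected by the infinite ambient dimension. Near each point, $\M$ has a parametrization $\phi$ over a Euclidean ball whose derivative stays within $1/2$ of a fixed linear isometry. Both distances between $\phi(u)$ and $\phi(v)$ then lie between $|u-v|/2$ and $3|u-v|/2$, and the volume element lies between $2^{-d}$ and $(3/2)^d$. Finitely many such charts cover $\M$, and $f_X$ is bounded above and below. This gives \eqref{G1} and \eqref{G2} at small scales, and compactness gives the rest.

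\section{Proof of Theorem~\ref{theo_vote}}\label{sc_A}

We use the inequality of \citet{Hoeffding}: a sum of $m$ independent $[0,1]$-valued variables falls at least $u$ below its mean with probability at most $e^{-2u^2/m}$.

By (A2), (A3) and \eqref{G1}, $\eta$ is Lipschitz for $\|\cdot\|$. Choose $0<r\le\sigma_0\epsilon_0/2$ so that $\|x-y\|\le r$ implies $|\eta(x)-\eta(y)|\le\epsilon_0/4$. Put $p=c_0\rho^d$ and $c=\min(p,\epsilon_0^2)/2$. Given $X_0$, the label $Y_0$ is independent of the prediction, so
\[
E_n\{\RT(h_D)\}-\RT(h^*)=E\big[\,|2\eta(X_0)-1|\,\ind\{h_D\ne h^*(X_0),\,X_0\in U\}\big].
\]
It therefore suffices to show that $P_x\{h_D\ne h^*(x),\mathcal{A}\}\le2e^{-ck}$ for $x\in U$, where $\mathcal{A}=\mathcal{A}(\rho,\beta,r)$. By symmetry, suppose that $\eta(x)>1/2+\epsilon_0$.

Let $\mathcal{B}$ be the event that at least $k$ labeled curves satisfy $\dM(X_i,x)<\rho$. Since $k\le pn_\ell/2$, \eqref{G2} and Hoeffding's inequality give $P_x(\mathcal{B}^c)\le e^{-p^2n_\ell/2}\le e^{-ck}$.

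On $\mathcal{A}\cap\mathcal{B}$, at least $k$ scores are at most $\beta$, so $D_i\le\beta$ for every $i\in I$. Hence every $i\in I$ satisfies
\[
\eta(X_i)\ge1/2+3\epsilon_0/4,\qquad 1-\epsilon_0/2\le e^{-D_i/\sigma}\le1.
\]
A wrong prediction requires $\sum_{i\in I}e^{-D_i/\sigma}(Y_i-1/2)\le0$. Replacing each weight by $1$ changes this sum by at most $k\epsilon_0/4$. Thus, whatever $\sigma\ge\sigma_0$ is used, a wrong prediction forces
\[
\sum_{i\in I}\{Y_i-\eta(X_i)\}\le-k\epsilon_0/2.
\]
The set $I$ and the event $\mathcal{A}\cap\mathcal{B}$ are $\mathcal{F}$-measurable. Given $\mathcal{F}$, Hoeffding's inequality bounds the probability of the last display by $e^{-k\epsilon_0^2/2}\le e^{-ck}$. \qed

\section{Proof of Theorem~\ref{theo_local}}\label{sc_B}

Fix $a\in(0,1]$ with $C_0\,d!\,(6a)^d\le1/(2e)$, and define the event
\[
\mathcal{E}=\Big\{\max_{0\le i\le n}\|\widehat X_i-X_i\|\le a\tau\Big\}.
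\]
On $\mathcal{E}$, smoothing changes the length of each edge by at most $2a\tau$. An edge of smoothed length $v$ costs $\tau^{1-\alpha}v^\alpha$. The first lemma is a routine calculation for linear smoothers; compare \citet[Section~1.6]{Tsybakov}.

\begin{lem}[Reconstruction]\label{lem_smooth}
For all large $n$, $P(\mathcal{E}^c)\le\exp(-cJb\tau^2)$.
\end{lem}

\begin{proof}
By \eqref{eq_rate}, $b\to0$ and $Jb\to\infty$. Each $S_p$ is a Riemann sum of mesh $1/(Jb)$ for the integral of $K(u)u^p$ over $H_t=[-t/b,(1-t)/b]$. Hence, uniformly in $t\in[0,1]$, the sums $S_0,S_1,S_2$ are bounded and
\[
V=\frac12\iint_{H_t\times H_t}K(u)K(v)(u-v)^2\,du\,dv+O\{1/(Jb)\}.
\]
For $b\le1/2$, $H_t$ contains $[0,1]$ or $[-1,0]$. So $V\ge c$ for large $n$, and the ridge term in \eqref{eq_smooth} vanishes. It follows that
\[
\sum_jW_j(t)=1,\qquad\sum_jW_j(t)(T_j-t)=0,\qquad|W_j(t)|\le\frac{C}{Jb}\ind\{|T_j-t|\le b\}.
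\]
At most $2Jb+1$ weights are nonzero. Taylor's formula and (B2) now give
\[
\|\widehat X_i-X_i\|\le Cb^2+\|Z_i\|,\qquad Z_i(t)=\sum_jW_j(t)\epsilon_{ij}.
\]
Independent centered variables satisfying (B3) obey $E\exp\{c(\sum_jw_j\epsilon_{ij})^2/\sum_jw_j^2\}\le2$ for every fixed $w\ne0$ \citep[Propositions~2.5.2 and~2.6.1]{Vershynin}. As $\sum_jW_j(t)^2\le C/(Jb)$, Jensen's inequality yields
\[
E\exp(cJb\|Z_i\|^2)\le\int_0^1E\exp\{cJbZ_i(t)^2\}\,dt\le2.
\]
By \eqref{eq_rate}, $Cb^2\le a\tau/2$ for large $n$. Markov's inequality then gives $P(\mathcal{E}^c)\le2(n+1)\exp(-ca^2Jb\tau^2/4)$. The prefactor is absorbed because $Jb\tau^2/\log n\to\infty$.
\end{proof}

\begin{lem}[Distant curves]\label{lem_far}
Let $r>0$ and $x\in\M$. Outside an event of $P_x$-probability at most $e^{-r/(12a\tau)}$, the event $\mathcal{E}$ implies that $\dhat(X_0,X_i)>a^{\alpha-1}r/4$ for all $i$ with $\|X_i-x\|>r$.
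\end{lem}

\begin{proof}
For every $y\in\M$, \eqref{G2} and the choice of $a$ give
\[
Ee^{-\|X-y\|/(6a\tau)}=\int_0^\infty e^{-u}P(\|X-y\|\le6a\tau u)\,du\le C_0\,d!\,(6a\tau)^d\le\frac1{2en}.
\]
Consider a path $\gamma=(i_0,\ldots,i_m)$ with $i_0=0$ and $m=m(\gamma)\ge1$. Let $\Lambda(\gamma)=\sum_l\|X_{i_l}-X_{i_{l-1}}\|$ be its length along the true curves. Its indices are distinct, so integrating out $X_{i_m},\ldots,X_{i_1}$ in turn gives $E_xe^{-\Lambda(\gamma)/(6a\tau)}\le(2en)^{-m}$. There are at most $n^m$ such paths with $m$ edges, and therefore
\[
E_x\sum_\gamma\exp\Big\{m(\gamma)-\frac{\Lambda(\gamma)}{6a\tau}\Big\}\le\sum_{m\ge1}2^{-m}=1.
\]
By Markov's inequality, outside an event of probability at most $e^{-r/(12a\tau)}$, every term of the sum is at most $e^{r/(12a\tau)}$. That is,
\begin{equation}\label{eq_hops}
6a\tau\,m(\gamma)\le\Lambda(\gamma)+r/2\qquad\text{for every path $\gamma$ from $0$.}
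\end{equation}
For all $v\ge0$ we have $\tau^{1-\alpha}v^\alpha\ge a^{\alpha-1}(v-a\tau)$, as is seen by treating $v\le a\tau$ and $v>a\tau$ separately. Sum this over the smoothed edges of $\gamma$. On $\mathcal{E}$, and using \eqref{eq_hops}, the cost of $\gamma$ is at least
\[
a^{\alpha-1}\{\Lambda(\gamma)-3a\tau\,m(\gamma)\}\ge a^{\alpha-1}\{\Lambda(\gamma)/2-r/4\}.
\]
If $\gamma$ ends at $i$ and $\|X_i-x\|>r$, then $\Lambda(\gamma)>r$, and the claim follows.
\end{proof}

\begin{lem}[Nearby curves]\label{lem_near}
There is a constant $C_1$ with the following property. For each $\rho\in(0,1]$ there is a $c>0$ such that, for all large $n$ and all $x\in\M$, outside an event of $P_x$-probability at most $\exp(-cn^{1/(\alpha d)})$, the event $\mathcal{E}$ implies that $\dhat(X_0,X_i)\le C_1\rho$ for all $i\ge1$ with $\dM(X_i,x)<\rho$.
\end{lem}

\begin{proof}
Constants $C$ in this proof do not depend on $\rho$. Put $s=(2/c_0)^{1/d}\tau$ and $Q=\lceil\rho/(2s)\rceil$. Take $n\ge2$ so large that $s\le\rho$; then $Q\le2\rho/s$.

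Fix $i$ and condition on $X_i=y$, where $\dM(x,y)<\rho$. On a minimizing geodesic from $x$ to $y$, mark the points at distances $2s,4s,\ldots,2qs$ from $x$, where $q=\lfloor\dM(x,y)/(2s)\rfloor<Q$. The open geodesic balls of radius $s$ around these points are disjoint, and each has probability at least $2/n$ by \eqref{G2}. Call a ball \emph{empty} if it contains no $X_j$ with $j\notin\{0,i\}$. Any $v$ specified balls are all empty with probability at most $(1-2v/n)^{n-1}\le e^{-v}$.

Form a path from $0$ to $i$ that visits one sample point in each nonempty ball, in order. It has at most $Q$ edges. An edge that skips $g$ empty balls has true length at most $2s(g+2)$, so on $\mathcal{E}$ it costs at most $C\tau(g+1)^\alpha$. Let $g_1\ge\cdots\ge g_Q$ be the numbers of balls skipped by the edges, sorted and padded with zeros. On $\mathcal{E}$,
\begin{equation}\label{eq_cost}
\dhat(X_0,X_i)\le C\tau\sum_{t=1}^Q(g_t+1)^\alpha.
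\end{equation}

If $g_t\ge g$ for a real $g>0$, there are $t$ disjoint strings of $\lceil g\rceil$ consecutive empty balls. The strings are determined by their first balls, so this has probability at most
\[
\binom Qt e^{-tg}\le(eQ/t)^te^{-tg}.
\]
For $g=\log(eQ/t)+Q^{1/\alpha}/t$, the right side equals $\exp(-Q^{1/\alpha})$. Hence, except with probability $Q\exp(-Q^{1/\alpha})$, we have $g_t<\log(eQ/t)+Q^{1/\alpha}/t$ for every $t$. In that case
\[
\sum_{t=1}^Q(g_t+1)^\alpha\le C\sum_{t=1}^Q\Big\{\log^\alpha\frac{eQ}t+\frac Q{t^\alpha}\Big\}
\le CQ\Big\{\int_0^1\log^\alpha\frac eu\,du+\sum_{t\ge1}t^{-\alpha}\Big\}\le CQ,
\]
because $\alpha>1$. By \eqref{eq_cost}, $\dhat(X_0,X_i)\le C\tau Q\le C_1\rho$.

Integrate over $y$ and take a union over $i$. The exceptional probability is at most $nQ\exp(-Q^{1/\alpha})$, which has the required form since $Q\asymp\rho n^{1/d}$.
\end{proof}

To finish the proof of Theorem~\ref{theo_local}, take $\beta=a^{\alpha-1}r/4\le r$ and $\rho=\min(1,\beta/C_1)$. On $\mathcal{E}$, and outside the two exceptional events, Lemma~\ref{lem_near} gives the first implication in \eqref{eq_local} and Lemma~\ref{lem_far} gives the second. Integrating over $X_0$ and using Lemma~\ref{lem_smooth}, we obtain
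\[
P\{\mathcal{A}(\rho,\beta,r)^c\}\le\exp\{-rn^{1/d}/(12a)\}+\exp(-cn^{1/(\alpha d)})+\exp(-cJbn^{-2/d}).
\]
For large $n$, the first term is absorbed into the second by decreasing $c$. \qed

\section{Proof of Theorem~\ref{theo_main}}\label{sc_C}

Take $r$ from Theorem~\ref{theo_vote}, and then $\rho$ and $\beta$ from Theorem~\ref{theo_local}. The scores $\dhat(X_0,X_i)$ do not involve the labels, so they are $\mathcal{F}$-measurable. Substituting the bound of Theorem~\ref{theo_local} into Theorem~\ref{theo_vote}, with the smaller of the two constants $c$, gives \eqref{eq_main}.

If $k\asymp n_\ell/\log n_\ell$, then for large $n_\ell$ we have $1\le k\le cn_\ell$ and $2e^{-ck}\le\exp(-Cn_\ell/\log n_\ell)$ for some $C\in(0,c]$. Finally, $\lambda>(\alpha-1)/\alpha$ implies
\[
\frac{1-\lambda}{d+2\alpha}<\frac1{\alpha(d+2\alpha)}<\frac1{\alpha d},
\]
so \eqref{eq_TJZ} follows from \eqref{eq_main}. \qed

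\end{document}
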